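# DMAdam and Adam in a cusp valley: a 3/2 step-size law for the Bukin function

Claude

*Autonomous unpublished manuscript*

**Abstract.** DMAdam has been reported to perform well on the Bukin function, whose gradient is unbounded along a curve through the minimizer. We ask whether it reaches that minimizer. We study objectives $\lambda|r(x)|^p+h(x)$ with $0<p<1$, whose valley $\{r=0\}$ is nowhere parallel to a coordinate axis and carries a single critical point of $h$, its minimizer. The methods are DMAdam with fixed $\beta$, RMSProp, and Adam with fixed $\beta_1\le\beta_2$ and no bias correction. They start in a fixed strip around the valley and use small, regularly varying step sizes $\eta_k$ (Assumption 2). With a constant step, every run ends near the minimizer, but travel along the valley takes at least order $\eta^{p-2}$ iterations. If $\sum\eta_k^{2-p}<\infty$, every run stops near the place where it first met the valley. If this series diverges and $\eta_k\to0$, the last iterate converges to the minimizer unless gradients are evaluated extremely close to the valley. An arbitrarily small random perturbation of the evaluation points removes this exception with high probability, once the steps are small enough. For the Bukin function and $\eta_k\propto k^{-\gamma}$, the threshold is $\gamma=2/3$.

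## 1. Introduction

DMAdam [1] combines a dual-averaging momentum term with a coordinatewise adaptive step. Its convergence theory assumes a Lipschitz gradient and bounded stochastic gradients. One of its six benchmarks, the Bukin function, is not even locally Lipschitz, and its gradient blows up along the parabola that leads to the minimizer. An adaptive method must move along this parabola while dividing by very large gradients. Does it arrive, and under which step sizes?

To our knowledge, no existing analysis answers this question. He et al. [2] proved last-iterate convergence of Adam [3] on smooth objectives. For locally Lipschitz tame objectives, Davis et al. [4] showed that bounded subgradient trajectories have stationary limit points under the Robbins–Monro conditions $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Xiao et al. [5] obtained stationarity for Adam-type methods on locally Lipschitz objectives, with averaging weights that vanish together with the step size. Liu [6] established approximate stationarity of Adam in nonsmooth problems through online learning. Wang and Chen [7] treated non-Lipschitz penalties, but with an algorithm that smooths the objective. On smooth losses, Arora et al. [8] and Cohen et al. [9] separated fast oscillation across a valley from slow drift along it, the latter by informal averaging. We borrow this viewpoint.

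Our results concern unsmoothed, non-Lipschitz objectives and fixed averaging parameters. Under the assumptions of Section 4, the contributions are as follows.

- We bound the distance travelled along the valley by $O(\eta_1+\sum\eta_k^{2-p})$ on every run. Hence the Robbins–Monro conditions do not ensure stationarity, even with exact gradients.
- We prove that every run with a small constant step ends near the minimizer. No ergodicity or periodicity of the oscillation is assumed.
- For decreasing steps, we show that $\sum\eta_k^{2-p}=\infty$ is the exact condition under small random perturbations. For exact gradients we prove convergence under an explicit lower bound on the distance to the valley.

## 2. Preliminaries

### 2.1. Cusp valleys

We minimize

$$f(x)=\lambda|r(x)|^p+h(x),\qquad x\in\mathbb R^d,\quad \lambda>0,\quad 0<p<1.\tag{1}$$

The *valley* is $\Gamma=\{r=0\}$. Vector operations are elementwise, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1=(1,\dots,1)$. At kinks of $h$, $\nabla h$ denotes a fixed measurable choice of Clarke subgradient.

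### 2.2. DMAdam and Adam

**Algorithm 1.** Given $\beta\in(0,1)$, $x^1$, and $m^0=v^0=0$, repeat for $k\ge1$:

1. $y^k=x^k+\eta_k\zeta^k$ and $g^k=\nabla f(y^k)$
2. $m^k=\mu_km^{k-1}+(1-\mu)g^k$
3. $v^k=\beta v^{k-1}+(1-\beta)(g^k)^2$
4. $x^{k+1}=x^k-\eta_ku^k$, where $u^k=m^k/\sqrt{v^k+\epsilon_k}$

We allow the following parameters.

| Method | $\mu$ | $\mu_k$ | $\epsilon_k$ |
|---|---|---|---|
| DMAdam | $0$ | $(k+1)^{-1/2}$ | $\epsilon+\epsilon(1-\beta^k)/(1-\beta)$ |
| Adam, RMSProp | $0\le\mu\le\beta$ | $\mu$ | $\epsilon$ |

With $\zeta^k=0$, the first row is the algorithm of [1] with constant $\alpha_k$ and $\beta_k$, as in its Table 2. The factor $\alpha$ is absorbed into $\eta_k$, and the accumulated stabilizer into $\epsilon_k$. The second row is Adam in the form used in [2], without bias correction.

A *run* is any trajectory with $\|\zeta^k\|_\infty\le\kappa_0$ and $y^k\notin\Gamma$. This includes exact gradients. If an iterate falls exactly on $\Gamma$, where there is no gradient, an arbitrarily small $\zeta^k$ continues the run. A *random run* has independent $\zeta^k$, uniform on $[-\kappa,\kappa]^d$, for any fixed $\kappa\in(0,\kappa_0]$.

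All results assume $\eta_1\le\bar\eta$. The positive constants $\bar\eta,\kappa_0,c,C$ depend only on $f,x^1,\beta,\mu,\epsilon$, and further dependence is stated or shown by subscripts.

A time $k$ is a *contact* if $|r(x^k)|\le\eta_k$ or $r(x^k)r(x^{k-1})<0$. The first contact is $k_0$, and $x^{k_0}$ is the *landing point*.

## 3. Convergence trajectories on the Bukin function

The Bukin function is

$$f(x_1,x_2)=100\sqrt{|x_2-0.01x_1^2|}+0.01|x_1+10|.\tag{2}$$

It has the form (1) with $p=1/2$ and $r=x_2-0.01x_1^2$. Off the parabola $\partial_2f\ne0$, and on it $f=0.01|x_1+10|$. Thus $x^*=(-10,1)$ is its only local minimizer.

**Proposition 1.** *Let $x^1\in[-15,-5]\times[-3,3]$ lie off the parabola, and let $\eta_k=\eta_1k^{-\gamma}$. Fix $\delta,b>0$. The following hold when $\eta_1$ is small enough, depending also on $\gamma,\delta,b$.*

*(a) If $\gamma=0$, every run eventually stays within $\delta$ of $x^*$. If $\|x^{k_0}-x^*\|\ge2\delta$, this takes at least $c\delta\eta_1^{-3/2}$ iterations. A random run takes at most $C_{\delta,\kappa}\eta_1^{-3/2}$ iterations in expectation.*

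*(b) If $0<\gamma\le2/3$, then $x^k\to x^*$ on every run with $|r(y^k)|\ge\eta_kk^{-b}$ for all $k\ge k_0$. A random run converges to $x^*$ with probability at least $1-C\kappa^{-1}e^{-c/\sqrt{\eta_1}}$.*

*(c) If $2/3<\gamma\le1$, every run converges to a point of the parabola within $C_\gamma\eta_1$ of $x^{k_0}$.*

*Moreover, if $(x^1_1+10)(x^1_2-1)<0$, then $\|x^{k_0}-x^*\|\ge\min\{|x^1_1+10|,|x^1_2-1|\}$.*

**Proof.** See Appendix B.4. □

The schedules in (c) satisfy the Robbins–Monro conditions. Yet from an open set of initial points they stop where the valley still slopes downward. In [1], performance on (2) is discussed in terms of avoiding local minima. Proposition 1 shows that a trajectory can stop without any local minimum being present, and that the threshold is the same for DMAdam, Adam and RMSProp.

## 4. Convergence analysis in cusp valleys

We now state the general assumptions. Theorem 1 then gives the speed limit, Theorem 2 treats constant steps, and Theorem 3 treats decreasing steps. Write $a_i=\partial_ir$ and $w_i=\partial_ih/\partial_ir$.

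**Assumption 1.** The functions $h$ and $\nabla r$ are Lipschitz, and $0<a_-\le a_i\le a_+$ everywhere, for all $i$.

**Assumption 2.** The sequence $\eta_k$ is positive and non-increasing, and $k\eta_k$ is non-decreasing. Moreover, $0<|r(x^1)|\le\rho$, where $\rho$ satisfies $\sup_{i,x}|w_i(x)|\le\frac12\lambda p(2\rho)^{p-1}$.

**Assumption 3.** The restriction of $h$ to $\Gamma$ has compact sublevel sets. There is $x^*\in\Gamma$ such that, for each $z\in\Gamma\setminus\{x^*\}$, $h$ has a Lipschitz gradient near $z$ and $\nabla h(z)$ is not a multiple of $\nabla r(z)$.

The signs in Assumption 1 are a normalization, because Algorithm 1 commutes with coordinate reflections. Assumption 2 holds for every sufficiently small $\rho$ and includes $\eta_k=\eta_1k^{-\gamma}$ for $0\le\gamma\le1$. Assumption 3 makes $x^*$ the unique minimizer of $f$ on $\Gamma$.

### 4.1. Speed limit and stalling

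**Theorem 1.** *Under Assumptions 1 and 2, every run has $k_0<\infty$ and*

$$\|x^K-x^{k_0}\|\le C\eta_1+C\sum_{k=k_0}^{K}\eta_k^{2-p}\qquad(K\ge k_0).\tag{3}$$

*If $\sum_k\eta_k^{2-p}<\infty$, then $x^k$ converges to a point of $\Gamma$.*

**Proof.** See Appendix B.1. □

The exponent has a simple origin. At distance $\eta$ from the valley, the gradient has size $\eta^{p-1}$ in every coordinate. Dividing by it reduces the step along the valley from $\eta$ to $\eta^{2-p}$. This loss cannot occur on bounded trajectories in the locally Lipschitz setting of [4,5].

### 4.2. Convergence with a constant step size

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\eta_k\equiv\eta$. For each $\delta>0$ and all sufficiently small $\eta$, every run has a finite first time $K_\delta$ from which $\|x^k-x^*\|\le\delta$ holds permanently. If $\|x^{k_0}-x^*\|\ge2\delta$, then $K_\delta\ge c\delta\eta^{p-2}$. For a random run, $\mathbb E K_\delta\le C_{\delta,\kappa}\eta^{p-2}$.*

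**Proof.** See Appendix B.2. □

With fixed $\beta$, the correlation between numerator and denominator can reverse the mean direction of Adam [10]. Here that correlation has the same order as the desired drift. Lemmas 4 and 5 show that it cannot cancel the drift when $\mu\le\beta$. A second difficulty is that individual gradients can be arbitrarily large. Lemma 6 shows that such a gradient only delays the run.

### 4.3. Non-ergodic convergence

To measure these delays, put

$$\Lambda_k=1+\max\{0,\ln(\eta_k/|r(y^k)|)\},\qquad \Lambda_k^*=\max_{j\le k}\Lambda_j.$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $\eta_k\to0$.*

*(a) If a run satisfies $\Lambda_k\le\sqrt k$ for all $k\ge k_0$ and $\sum_k\eta_k^{2-p}/\Lambda_k^*=\infty$, then $x^k\to x^*$.*

*(b) If $\sum_k\eta_k^{2-p}=\infty$, a random run converges to $x^*$ with probability at least $1-C\kappa^{-1}e^{-c/\sqrt{\eta_1}}$.*

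**Proof.** See Appendix B.3. □

Theorems 1 and 3(b) match. Fix the shape $\eta_k/\eta_1$ of a schedule tending to zero, let $\eta_1\to0$, and suppose that the landing point stays away from $x^*$. The probability of convergence to $x^*$ tends to one if $\sum\eta_k^{2-p}=\infty$, and is eventually zero otherwise.

## 5. Conclusion

Under Assumptions 1–3, the series $\sum\eta_k^{2-p}$ replaces $\sum\eta_k$ as the measure of how far these methods can travel. Three limitations remain. The thresholds $\bar\eta$ and $\kappa_0$ are not explicit. Schedules with $\beta_k\to1$ are not covered. Finally, for exact gradients and decreasing steps, we have not proved that the condition in Theorem 3(a) holds for typical initial points. Theorem 1 and the convergence claim of Theorem 2 need no such condition.

## Appendix A. Auxiliary lemmas

Assumptions 1 and 2 are in force. We decrease $\bar\eta$ and $\kappa_0$ finitely many times. The symbol $\asymp$ means equality up to positive constant factors, and $o(1)$ is a term bounded by a constant times a positive power of the current step size.

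Put $G_k=\lambda p\,\mathrm{sign}(r(y^k))|r(y^k)|^{p-1}$, so that $g_i^k=a_i(y^k)(G_k+w_i(y^k))$. Define the weights

$$\pi_{kj}=(1-\mu)\mu_{j+1}\cdots\mu_k,\qquad \omega_{kj}=(1-\beta)\beta^{k-j},\qquad\theta=\beta^{1/4}.$$

With sums over $1\le j\le k$, let

$$M_k=\sum\pi_{kj}G_j,\qquad \bar G_k=\sum\omega_{kj}G_j,\qquad V_k=\sum\omega_{kj}G_j^2,\qquad Y_k=\eta_k^{2-2p}V_k,$$

$$s_k=\frac{|G_k|}{\sqrt{V_k}},\qquad S_k=\sum\theta^{k-j}s_j,\qquad A_k=\sum\frac{\omega_{kj}G_j^2}{V_k}\|y^j-x^k\|.$$

We have $\pi_{kj}\le C\beta^{k-j}$, $V_k\ge\beta^{k-j}V_j$ and $\eta_j\le(k/j)\eta_k\le(k-j+1)\eta_k$. As long as all evaluation points satisfy $|r|\le2\rho$, Assumption 2 gives $|w_i|\le|G_j|/2$. Hence

$$\frac{g_i^k}{G_k}\asymp1,\quad v_i^k+\epsilon_k\asymp V_k\ge c,\quad \frac{\pi_{kj}|G_j|}{\sqrt{V_k}}\le C\theta^{2(k-j)}s_j,\quad \|u^k\|\le CS_k\le C.\tag{A.1}$$

It follows that

$$\|y^j-x^k\|\le C(k-j+1)^2\eta_k,\qquad \sum_{l=j}^k\eta_lS_l\le C\eta_j+C\sum_{l=j}^k\eta_ls_l.\tag{A.2}$$

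**Lemma 1.** *The bounds (A.1) and (A.2) hold at all times. Moreover:*

*(a) If $G_j,\dots,G_k$ have a common sign $e$, then $e\,(r(x^{k+1})-r(x^j))\le C\eta_j-c\sum_{l=j}^k\eta_ls_l$.*

*(b) We have $c/\eta_1\le k_0<\infty$ and $\sum_{k<k_0}\eta_k\le C$. Until $k_0$, all coordinates move monotonically in the direction $-\mathrm{sign}\,r(x^1)$. For $k<k_0$, $A_k\le C\eta_k$ and $Y_k\le C$.*

*(c) If $j$ is a contact and $j'\le\infty$ is the next one, then $|r(x^l)|\le C\eta_j$ for $j\le l<j'$, and*

$$\sum_{j\le l<j'}\eta_ls_l\le C\eta_j,\qquad\sum_{j\le l<j'}\eta_lV_l^{-1/2}\le C\eta_j^{2-p}.$$

**Proof.** We argue up to the first exit of $y^k$ from $\{|r|\le2\rho\}$. The estimates below give $|r(x^{k+1})|\le\max\{\rho,C\eta_1\}$ whenever there has been no exit through time $k$, so no exit occurs.

(a) For $j\le l\le k$, the gradients from times $j,\dots,l$ contribute with sign $e$ to $u_i^l$. By (A.1), $eu_i^l\ge cs_l-C\theta^{l-j}$. Apply the mean value theorem to $r$ and sum.

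(b) At a time that is not a contact, $r(y^k)/r(x^k)\in[1/2,3/2]$ for small $\kappa_0$. Before $k_0$, all gradient coordinates therefore have the sign of $r(x^1)$, and $|r(x^k)|$ decreases. Thus $|G_j|\le C|G_k|\le C\eta_k^{p-1}$ for $j\le k<k_0$. This gives $s_k\ge c$, $Y_k\le C$ and, by (A.2), $A_k\le C\eta_k$.

Part (a) now bounds $\sum_{k<k_0}\eta_k$. Since $\eta_k\ge\eta_1/k$, the time $k_0$ is finite. Its lower bound holds because each step has length at most $C\eta_1$.

(c) Both $|r(x^j)|$ and $|r(x^{j+1})|$ are at most $C\eta_j$. For $j<l<j'$, the numbers $r(x^l)$ and $G_l$ have one sign $e$, and $e\,r(x^{l+1})\ge-C\eta_j$. Part (a), started at $j+1$, gives the first two bounds. The last follows from $V_l^{-1/2}=s_l/|G_l|\le C\eta_j^{1-p}s_l$. □

For $k\ge k_0-1$, part (b) and $k\eta_k\ge\eta_1$ give $k^2\eta_k\ge c$. In particular, $k^{-1/2}=o(1)$.

Next define

$$\hat M_k=(1-\mu)\sum_{j\le k}\mu^{k-j}G_j,\qquad B_k=\frac{V_k-\hat M_k\bar G_k}{V_k^{3/2}},\qquad E_k=S_k(\eta_k+A_k).$$

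Thus $\hat M_k=M_k$ for Adam, $\hat M_k=G_k$ for DMAdam, and $|B_k|\le CV_k^{-1/2}$.

**Lemma 2.** *At every time,*

$$u^k=\frac{M_k}{\sqrt{V_k}}\mathbf 1+O\big(V_k^{-1/2}+E_k\big).\tag{A.3}$$

*Suppose also that Assumption 3 holds and $x^k$ is sufficiently close to a compact set $\mathcal K\subset\Gamma\setminus\{x^*\}$. Then*

$$u^k=\frac{M_k}{\sqrt{V_k}}\mathbf 1+B_kw(x^k)+O_{\mathcal K}\Big(V_k^{-1/2}\big(V_k^{-1/2}+k^{-1/2}+\eta_k\big)+E_k\Big).\tag{A.4}$$

**Proof.** In $u_i^k$, replace each $a_i(y^j)$ by $a_i(x^k)$. By (A.1) and (A.2), the numerator changes by $O(\eta_kS_k\sqrt{V_k})$. The expression under the root changes by $O(A_kV_k)$ and remains comparable to $V_k$. With $w_{ij}=w_i(y^j)$, we obtain

$$u_i^k=\frac{\sum_j\pi_{kj}(G_j+w_{ij})}{\big(\sum_j\omega_{kj}(G_j+w_{ij})^2+\epsilon_k/a_i(x^k)^2\big)^{1/2}}+O(E_k).\tag{A.5}$$

The expression under the root is $V_k+2\sum_j\omega_{kj}G_jw_{ij}+O(1)$, and its middle term is $O(\sqrt{V_k})$. Taylor's formula gives

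$$u_i^k=\frac{M_k}{\sqrt{V_k}}+\frac{\sum_j\pi_{kj}w_{ij}}{\sqrt{V_k}}-\frac{M_k\sum_j\omega_{kj}G_jw_{ij}}{V_k^{3/2}}+O(V_k^{-1}+E_k).$$

This proves (A.3).

For (A.4), note that $w$ is bounded and is Lipschitz near $\mathcal K$. Hence $|w_{ij}-w_i(x^k)|\le C_{\mathcal K}\|y^j-x^k\|$ for all $j$. By (A.2) and $\omega_{kj}|G_j|\le\sqrt{\omega_{kj}V_k}$, replacing $w_{ij}$ by $w_i(x^k)$ costs $O_{\mathcal K}(\eta_kV_k^{-1/2})$. Finally, both methods satisfy $\sum_j\pi_{kj}=1+O(k^{-1/2})$ and $M_k-\hat M_k=O(k^{-1/2}\sqrt{V_k})$. □

**Lemma 3.** *For every $K$, $\sum_{k\le K}\eta_kE_k\le C\sum_{k\le K}\eta_k^2$.*

**Proof.** Put $\sigma_k=(1-\beta)s_k^2\in(0,1]$, $\tilde A_1=0$ and $\tilde A_k=A_{k-1}+\|x^k-x^{k-1}\|$. The definition of $A_k$ gives

$$A_k\le(1-\sigma_k)\tilde A_k+\sigma_k\eta_k.\tag{A.6}$$

By convexity of the square, $\sigma_k\tilde A_k^2\le\tilde A_k^2-A_k^2+\eta_k^2$. Let $X=\sum_{k\le K}\eta_kS_kA_k$ and $Q=\sum_{k\le K}\eta_k^2$. Since $\tilde A_{k+1}^2-A_k^2\le C(\eta_kS_kA_k+\eta_k^2)$, summation yields

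$$\sum_{k\le K}s_k^2\tilde A_k^2\le C(X+Q).$$

Also, (A.6) gives $A_k\le\tilde A_j+C(k-j+1)\eta_j$ for $j\le k$. Expanding $S_k$ and using Cauchy–Schwarz, we get

$$X\le C\sum_{j\le K}\eta_js_j\tilde A_j+CQ\le C\sqrt{Q(X+Q)}+CQ.$$

Hence $X\le CQ$. □

The next inequality determines the sign of the drift and holds for any nonzero numbers $G_k$. Its telescoping step is a relative of the sum–integral comparisons used for AdaGrad and Adam [11]. The reading of $V_k-\bar G_k^2$ as a running variance appears in [12].

**Lemma 4.** *For $2\le n<n'$,*

$$\sum_{n\le k<n'}B_k\ge\frac12\sum_{n\le k<n'}\frac{V_k-\bar G_k^2}{V_k^{3/2}}-CV_{n-1}^{-1/2}.$$

**Proof.** Let $U_k=(1-\mu)\sum_j\mu^{k-j}G_j^2$, so that $\hat M_k^2\le U_k$. Then

$$2B_k\ge(V_k-\bar G_k^2)V_k^{-3/2}-(U_k-V_k)V_k^{-3/2}.$$

Define $W_1=0$ and $W_{k+1}=\mu W_k+(1-\mu)V_k$. We have

$$U_k-V_k=\frac{\beta-\mu}{1-\beta}(V_k-W_k).$$

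Indeed, the two sides agree at $k=1$, and both satisfy $Z_k-\mu Z_{k-1}=\frac{\beta-\mu}{1-\beta}(V_k-V_{k-1})$. Applying convexity of $t^{-1/2}$ twice gives, for $k\ge2$,

$$\frac{V_k-W_k}{V_k^{3/2}}\le2\big(W_k^{-1/2}-V_k^{-1/2}\big)\le\frac{2}{1-\mu}\big(W_k^{-1/2}-W_{k+1}^{-1/2}\big).$$

Now sum, using $\mu\le\beta$ and $W_n\ge(1-\mu)V_{n-1}$. □

Call a run *controlled* if its step size is constant, or if $\Lambda_k\le\sqrt k$ for all $k\ge k_0$. Call a time *active* if $s_k\ge1/2$. At an inactive time,

$$V_k\le\beta'V_{k-1},\qquad Y_k\le\beta'Y_{k-1},\qquad \beta'=\frac{4\beta}{3+\beta}<1.\tag{A.7}$$

**Lemma 5.** *There is a constant $L_0$ such that every controlled run satisfies:*

*(a) If $k_0-1\le j<k$ and no time in $(j,k)$ is active, then $\eta_j/\eta_k=1+o(1)$.*

*(b) For $k\ge k_0$, $|r(x^k)|\le C\eta_k$ and $Y_k\ge c$.*

*(c) For $k\ge k_0+L_0$, $V_k-\bar G_k^2\ge cV_k$.*

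**Proof.** For constant steps, (a) is trivial and (b) follows from Lemma 1(c). Otherwise $\ln V_j\le C\sqrt j$ for $j\ge k_0-1$, because $\eta_j\ge cj^{-2}$. By (A.7) and $V_k\ge c$, at most $C\sqrt j$ consecutive inactive times follow $j$. This proves (a).

It also shows that $(j,2j]$ contains at least $c\sqrt j$ active times. If $j$ is a contact, Lemma 1(c) therefore forces another contact by time $2j$. Part (b) follows from Lemma 1(c) and $V_k\ge(1-\beta)G_k^2$.

For (c), put $D=V_k-\bar G_k^2$, so that $\sum_j\omega_{kj}(G_j-\bar G_k)^2\le D$. For $k-L_0\le j\le k$,

$$(G_j-\bar G_k)^2\le\frac{D}{(1-\beta)\beta^{L_0}},\qquad V_j\le2\bar G_k^2+2\beta^{-L_0}D.$$

If $D/V_k$ is small enough in terms of $L_0$, these $G_j$ have one sign and satisfy $s_j\ge1/4$. Lemma 1(a) and part (b) then give $cL_0\eta_k\le C\eta_k$. This is false when $L_0$ is a large constant. □

**Lemma 6.** *There is a constant $Y^*$ such that every controlled run satisfies $A_k\le C\eta_k$ for all $k$, together with the following property. If $I$ is a maximal interval of times with $Y_k>Y^*$, then its first time $j$ is its only active time, and*

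$$|I|\le C\Lambda_j,\qquad\sum_{k\in I}\big(s_k+Y_k^{-1/2}\big)\le C.$$

We call such an interval a *freeze*, and call the times $k\ge k_0$ outside freezes *live*.

**Proof.** We use induction on $n\ge k_0$, with hypothesis $A_l\le\eta_l^{1/2}$ for $l\le n$. Lemma 1(b) and (A.6) start the induction. No constant below depends on $n$.

*Step 1. There is $c_*>0$ with the following property. For each fixed $L$ and small enough $\bar\eta$, any active times $k'<k<k''\le k'+L$ in $[k_0,n]$ satisfy $\Sigma:=\sum_{l=k'}^{k''}Y_l^{-1/2}\ge c_*$.*

Put $R_l=r(x^l)/(\eta_{k'}\sum_ia_i(x^{k'}))$ and $\chi=(1-\mu)/32$. On this bounded interval, (A.3) gives

$$R_{l+1}=R_l-M_l/\sqrt{V_l}+o(1).$$

Suppose that $\Sigma<c_*$. At each of the three active times, $|r(y^l)|\le Cc_*^{1/(1-p)}\eta_l$. Thus $|R_l|\le\chi$ there, if $c_*$ and $\kappa_0$ are small.

Since $(1-\mu)G_k=M_k-\mu_kM_{k-1}$ and $\mu_k\le\sqrt\beta$ for $k\ge k_0$, we have

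$$16\chi\le|M_k|/\sqrt{V_k}+|M_{k-1}|/\sqrt{V_{k-1}}.$$

Hence $|R_l|\ge6\chi$ for some $l\in\{k-1,k+1\}$. Let $j<l<j'$ be the nearest times with $|R|\le\chi$. They lie in $[k',k'']$.

For $j<t<j'$ we have $|G_t|\le C\eta_{k'}^{p-1}$, with $C$ independent of $c_*$ and $L$. Therefore

$$M_t/\sqrt{V_t}=\mu_{j+1}\cdots\mu_tM_j/\sqrt{V_t}+O(Y_t^{-1/2})\qquad(j\le t<j').$$

The first term has a fixed sign. On $[j,j']$, the sequence $R_t$ is thus within $C\Sigma+o(1)$ of a monotone sequence. This gives $|R_l|\le\chi+2C\Sigma+o(1)$, a contradiction for small $c_*$.

*Step 2. For a large constant $K_1$, call $j$ a kick if $Y_j>K_1$ and $V_j\ge K_1V_{j-1}$. After a kick, all times $t$ before the first return to $Y\le K_1$ are inactive and satisfy $s_t\le CY_t^{-1/2}$.*

Assume $G_j>0$, the other case being symmetric. Then $G_j\ge\sqrt{V_j}$, while $|m_i^{j-1}|\le C\sqrt{V_j/K_1}$. For large $K_1$, all $u_i^j$ are therefore at least a positive constant. So $r(x^{j+1})\le r(x^j)-c_1\eta_j$, with $c_1$ independent of $K_1$ and $\kappa_0$.

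Also $|r(x^j)|\le C(K_1^{-1/(2-2p)}+\kappa_0)\eta_j$. We may thus assume $r(x^{j+1})\le-\frac34c_1\eta_j$.

Suppose that $r(x^t)\le-c_1\eta_j/2$ and $Y_t>K_1$ for $j<t\le l$. Then $|G_t|\le C\eta_j^{p-1}$ and $s_t\le CY_t^{-1/2}<1/2$. By (A.7), $\sum_{j<t\le l}Y_t^{-1/2}\le CK_1^{-1/2}$. Since $m_i^j>0$, we also have $u_i^t\ge-CY_t^{-1/2}$. Consequently

$$r(x^{l+1})\le-\tfrac34c_1\eta_j+CK_1^{-1/2}\eta_j\le-\tfrac12c_1\eta_j.$$

Induction on $l$ proves the claim.

*Step 3. Every freeze starting by time $n$ starts with a kick.*

Set $Y^*=K_2^3$, where $K_2\ge K_1$ is large and bounds $Y_k$ for $k<k_0$. Let a freeze start at $j\le n$, and assume the claim for earlier freezes. Let $k'<j$ be the last time with $Y_{k'}\le K_2$.

The time $j$ is active by (A.7). By Step 2, there is then no kick in $(k',j)$, and hence no earlier freeze starts there. Thus $K_2<Y\le K_2^3$ on $(k',j)$.

By (A.7), consecutive active times in $(k',j]$ are at most $C\ln K_2$ apart. Three of them would give $\Sigma\le CK_2^{-1/2}\ln K_2<c_*$, contrary to Step 1. So there are at most two.

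The quantity $Y$ increases only at active times, and $Y_j/Y_{k'}>K_2^2$. One of these times therefore multiplies $Y$, and hence $V$, by at least $K_2$. It is a kick, so it must be $j$.

Step 2, (A.7) and $Y_j\le Y^*+Ce^{2\Lambda_j}$ now give all assertions about this freeze.

*Step 4. We close the induction.*

Let $j$ be $k_0-1$ or an active time in $[k_0,n]$, and let $j'$ be the next active time. Apart from a possible freeze starting at $j$, the interval $[j,j')$ has at most $C$ times, by (A.7) and Lemma 5(b). Thus $\sum_{j\le l<j'}s_l\le C$. By (A.2), the path from $x^j$ to $x^{j'}$ has length at most $C\eta_j$. Then (A.6) gives

$$A_l\le A_j+C\eta_j\quad(j\le l\le j'),\qquad A_{j'}\le\Big(1-\frac{1-\beta}{4}\Big)A_j+C\eta_j.$$

Since $\eta_j/\eta_{j'}=1+o(1)$, iteration yields $A_l\le C\eta_l\le\eta_l^{1/2}$ for $l\le n+1$. □

By Assumption 1, each line $x+\mathbb R\mathbf 1$ meets $\Gamma$ in exactly one point $\Pi x$. The map $\Pi$ is Lipschitz, has a Lipschitz derivative, and satisfies $\|x-\Pi x\|\le C|r(x)|$. For $z\in\Gamma$,

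$$D\Pi(z)\xi=\xi-\frac{\sum_ia_i(z)\xi_i}{\sum_ia_i(z)}\mathbf 1.$$

Put $H=h\circ\Pi$ and $\nu=\sum_ia_iw_i/\sum_ia_i$.

**Lemma 7.** *Suppose that Assumption 3 holds. There is an integer $N$ with the following property for controlled runs. Let $n>k_0+L_0$ be live, let $n'$ be the $N$th live time after $n$, and put $\eta=\eta_n$ and $z=\Pi x^n$. Then $\|x^k-z\|\le C\eta$ for $n\le k\le n'$. If $z$ lies in a compact set $\mathcal K\subset\Gamma\setminus\{x^*\}$ and $\eta$ is small enough in terms of $\mathcal K$, then*

$$H(x^{n'})\le H(x^n)-c_{\mathcal K}\eta^{2-p}.$$

**Proof.** The interval $[n,n')$ consists of $N$ live times and at most $N$ freezes. On it, Lemmas 5 and 6 and (A.2) give

$$\eta_k=(1+o(1))\eta,\qquad\sum V_k^{-1/2}\asymp N\eta^{1-p},\qquad\sum S_k\le CN,\qquad\sum E_k\le CN\eta.$$

The bound on $\|x^k-z\|$ follows. Let $T=\eta\sum_{n\le k<n'}B_k$. Lemmas 4 and 5 show that $(cN-C)\eta^{2-p}\le T\le CN\eta^{2-p}$. Fix $N$ so that $T\asymp\eta^{2-p}$.

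Multiply (A.4) by $\eta_k$ and sum. For some scalar $t$,

$$x^{n'}=z+t\mathbf 1-Tw(z)+o(1)\eta^{2-p}.$$

The map $\Pi$ ignores multiples of $\mathbf 1$, so

$$\Pi x^{n'}=z-T\big(w(z)-\nu(z)\mathbf 1\big)+o(1)\eta^{2-p}.$$

Finally, $\nabla h\cdot(w-\nu\mathbf 1)=\sum_ia_i(w_i-\nu)^2$. This vanishes only when $\nabla h$ is a multiple of $\nabla r$, so it has a positive lower bound on $\mathcal K$. Taylor's formula for $h$ completes the proof. □

## Appendix B. Proofs of the main results

### B.1. Proof of Theorem 1

By (A.3), $\|\Pi x^{k+1}-\Pi x^k\|\le C\eta_k(V_k^{-1/2}+E_k)$. Lemmas 1(c) and 3 give

$$\sum_{k=k_0}^K\|\Pi x^{k+1}-\Pi x^k\|\le C\sum_{k=k_0}^K\eta_k^{2-p}+C\sum_{k\le K}\eta_k^2.$$

By Lemma 1, $\sum_{k<k_0}\eta_k^2\le C\eta_1$, and $\|x^k-\Pi x^k\|\le C\eta_1$ for $k\ge k_0$. This proves (3).

If the series converges, then $\Pi x^k$ converges and $\eta_k\to0$. If there are infinitely many contacts, Lemma 1(c) gives $r(x^k)\to0$, as required.

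Otherwise $\sum\eta_ks_k<\infty$, and $x^k$ converges by (A.2). A limit outside $\Gamma$ would imply $s_k\to1$, contradicting $\sum\eta_k=\infty$. □

### B.2. Proof of Theorem 2

We first consider any controlled run. Let $n_1$ be the first live time after $k_0+L_0$, and let $n_{i+1}$ be the $N$th live time after $n_i$. Lemma 6 and (A.2) give $\|x^k-x^{k_0}\|\le C\eta_1$ for $k_0\le k\le n_1$. By Lemma 1(b), $H(x^{k_0})\le H_0$ for a constant $H_0$.

Write $h^*=h(x^*)$. For $0<\tau<1$, apply Lemma 7 to

$$\mathcal K_\tau=\{z\in\Gamma:h^*+\tau\le h(z)\le H_0+2\},$$

with $\eta_1$ small in terms of $\tau$. A block $[n_i,n_{i+1}]$ with $\Pi x^{n_i}\in\mathcal K_\tau$ lowers $H$ by at least $c_\tau\eta_{n_i}^{2-p}$. Within any block, $H$ changes by at most $C\eta_{n_i}$. By induction, $H(x^k)\le H_0+2$ for $k\ge k_0$, and

$$H(x^k)\le\max\{H(x^{n_i}),h^*+\tau\}+C\eta_{n_i}\qquad(k\ge n_i).\tag{B.1}$$

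For constant steps, $H(x^{n_i})<h^*+\tau$ must therefore occur within $C_\tau\eta^{p-2}$ blocks. Afterwards $H\le h^*+2\tau$, provided $\eta$ is small. The sets $\{z\in\Gamma:h(z)\le h^*+2\tau\}$ shrink to $x^*$ as $\tau\to0$, and $\|x^k-\Pi x^k\|\le C\eta$. This proves $K_\delta<\infty$. The lower bound on $K_\delta$ follows from (3).

Now let $l_0=k_0-1$, and let $l_1<l_2<\cdots$ be the live times. In a controlled run, Lemma 6 gives

$$l_{i+1}-l_i\le C\Lambda_{l_i+1}.\tag{B.2}$$

In a random run, the $l_i$ are stopping times for $\mathcal F_k=\sigma(\zeta^1,\dots,\zeta^k)$. Conditioning on all but one coordinate of $\zeta^k$ and using $a_1\ge a_-$, we get

$$\mathbb P(\Lambda_k>1+t\mid\mathcal F_{k-1})\le\frac{e^{-t}}{a_-\kappa}\qquad(t\ge0).\tag{B.3}$$

For constant steps, Lemma 1(b), (B.2) and (B.3) yield $\mathbb E\,l_i\le C/\eta+C_\kappa i$. We showed that $K_\delta\le l_i$ for a deterministic $i\le C_\delta\eta^{p-2}$, which proves the bound in expectation. □

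### B.3. Proof of Theorem 3

We first show that a controlled run converges to $x^*$ if $\sum_i\eta_{l_i}^{2-p}=\infty$. By monotonicity, this gives $\sum_i\eta_{n_i}^{2-p}=\infty$.

The argument of B.2 with $\tau=1/2$ keeps $H$ below $H_0+2$. Since $\eta_k\to0$, the same argument applies to every smaller $\tau$ from some block onward. Divergence of the series forces $H(x^{n_i})<h^*+\tau$ infinitely often. By (B.1), $\limsup H(x^k)\le h^*+\tau$. Hence $\Pi x^k\to x^*$, and Lemma 5(b) gives $x^k\to x^*$.

(a) By (B.2),

$$\sum_{l_i<k\le l_{i+1}}\eta_k^{2-p}/\Lambda_k^*\le C\eta_{l_i}^{2-p}.$$

The required series therefore diverges.

(b) By (B.3) and $k_0\ge c/\eta_1$, the run is controlled except with probability at most

$$C\kappa^{-1}\sum_{k\ge c/\eta_1}e^{-\sqrt k}\le C\kappa^{-1}e^{-c/\sqrt{\eta_1}}.$$

The variables $\Lambda_{l_i+1}$, set to zero if $l_i=\infty$, have bounded conditional second moments. The strong law for martingale differences and (B.2) give $l_i=O(i)$ almost surely on controlled runs. Assumption 2 then implies $\liminf_i\eta_{l_i}/\eta_i>0$, so the required series diverges. □

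### B.4. Proof of Proposition 1

Let $\phi(t)=0.01t^2$ on $[-19,-1]$, extended by its tangent lines. Replace $r$ in (2) by $x_2-\phi(x_1)$. Then $a_1\in[0.02,0.38]$, $a_2=1$, $|w_1|\le1/2$ and $w_2=0$. Assumptions 1–3 hold with $\rho=6$, and $|G_k|\ge50/\sqrt{12}>14$.

Theorems 1–3 give (a)–(c) for the modified function. For (b), note that $\Lambda_k\le1+b\ln k\le\sqrt k$ for $k\ge k_0$ when $\eta_1$ is small, and that $\sum_{k\ge2}k^{-3\gamma/2}/\ln k=\infty$ for $\gamma\le2/3$. The final assertion of the proposition holds because both coordinates move in the same direction until $k_0$.

It remains to show that these runs never see the modification. If $r(x^1)>0$, both coordinates decrease until $k_0$. Then $\phi(x_1^{k_0})\le3+O(\eta_1)$, so $-17.4\le x_1^{k_0}\le-5$.

If $r(x^1)<0$, both coordinates increase until $k_0$. For $k<k_0$, formula (A.5), $|w_1|\le|G_j|/28$ and $a_1\le1$ give

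$$|u_1^k|\le\tfrac{29}{27}|u_2^k|+O(\eta_1).$$

If $x_1^{k_0}>-5$, then $x_2^{k_0}\le1/4+O(\eta_1)$, so $x_2$ has risen by at most $3.25+O(\eta_1)$. Since $\sum_{k<k_0}\eta_k\le C$, the coordinate $x_1$ has risen by less than $3.5$.

In all cases, $|x_1^k+10|\le8.5$ for $k\le k_0$. After $k_0$, use Theorem 1 in case (c), and (B.1) with $i=1$ and $\tau=0.01$ in cases (a) and (b). These give $|x_1^k+10|\le8.5+C_\gamma\eta_1$. All evaluation points thus have first coordinate in $(-19,-1)$, where the two functions agree. □

## References

[1] DMAdam: Dual averaging enhanced adaptive gradient method for deep neural networks, Knowl.-Based Syst. (2025).

[2] M. He, Y. Liang, J. Liu, D. Xu, Convergence of Adam for non-convex objectives: Relaxed hyperparameters and non-ergodic case, arXiv:2307.11782.

[3] D.P. Kingma, J. Ba, Adam: A method for stochastic optimization, ICLR, 2015.

[4] D. Davis, D. Drusvyatskiy, S. Kakade, J.D. Lee, Stochastic subgradient method converges on tame functions, Found. Comput. Math. 20 (2020).

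[5] N. Xiao, X. Hu, X. Liu, K.-C. Toh, Adam-family methods for nonsmooth optimization with convergence guarantees, J. Mach. Learn. Res. 25 (2024).

[6] Z. Liu, Adam converges in nonsmooth nonconvex optimization, arXiv:2606.22326.

[7] L. Wang, X. Chen, An adaptive smoothing algorithm for non-Lipschitz optimization on manifolds with complexity guarantees, arXiv:2604.18325.

[8] S. Arora, Z. Li, A. Panigrahi, Understanding gradient descent on the edge of stability in deep learning, ICML, 2022.

[9] J. Cohen, A. Damian, A. Talwalkar, J.Z. Kolter, J.D. Lee, Understanding optimization in deep learning with central flows, ICLR, 2025.

[10] S.J. Reddi, S. Kale, S. Kumar, On the convergence of Adam and beyond, ICLR, 2018.

[11] A. Défossez, L. Bottou, F. Bach, N. Usunier, A simple convergence proof of Adam and Adagrad, Trans. Mach. Learn. Res. (2022).

[12] L. Balles, P. Hennig, Dissecting Adam: The sign, magnitude and variance of stochastic gradients, ICML, 2018.
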